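# The price of adaptation in the two-sample location shift model with a log-concavity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift between two samples can be estimated adaptively: at each fixed error density with finite Fisher information, not knowing the density costs nothing in the limit. We ask what it costs at given sample sizes $m\le n$, when the density is only known to be log-concave. Our benchmark is the exact risk of the Pitman estimator that knows the density. We show that the minimax relative excess risk is of order
$$\min\{m^2/n,\; mn^{-4/5},\; (m/n)^{2/3}\},$$
up to a power of $\log(en/m)$. Hence uniform adaptation is possible if and only if $n/m\to\infty$, however slowly. The upper bound is attained by inserting the log-concave maximum likelihood estimator from the larger sample into Pitman's formula. It requires neither smoothness nor finite Fisher information.

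## 1. Introduction

We observe independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with respective densities
$$g(\cdot-\mu)\quad\text{and}\quad g(\cdot-\mu-\Delta).\tag{1.1}$$
The parameter of interest is $\Delta$, while $\mu$ and $g$ are unknown. Stein (1956) observed that the information for $\Delta$ does not depend on whether $g$ is known. Estimators attaining this bound were constructed by van Eeden (1970) and Beran (1974), among others; see van der Vaart and Wellner (2021) for a review.

Saha, Das and Laha (2023) proposed assuming that $g$ is log-concave, so that it can be estimated without a bandwidth. They proved that their truncated one step estimator is asymptotically efficient at each log-concave $g$ with finite Fisher information and Lipschitz score. Their theorem allows any imbalance between the samples, provided $\min(m,n)\to\infty$. The ratio $n/m$ thus appears to have no bearing on adaptation.

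These results fix $g$ before the sample sizes grow. In the symmetric location model, Klaassen (1978, 1981) showed that convergence to the efficient limit cannot be uniform in $g$. Mammen and Park (1997) and Dalalyan, Golubev and Tsybakov (2006) studied second-order terms in related models under smoothness conditions. However, the Fisher information bound is a poor benchmark at a fixed sample size, because even an estimator that knows $g$ may be far from it.

A more recent literature compares with what is achievable for known $g$ in finite samples. For symmetric log-concave densities, Compton and Valiant (2025) attained the known-density rate up to logarithmic factors, and Wang and Gao (2026) attained it up to a universal constant. Adaptation in Stein's sense means that this constant is one. We are led to the following question: *for given $m$ and $n$, how close can a single estimator come to the exact known-density risk, simultaneously for all log-concave $g$?*

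### 1.1. Main contribution

Theorem 4.1 answers this question for all $3\le m\le n$, up to a factor logarithmic in the ratio $n/m$. That ratio turns out to decide whether uniform adaptation is possible.

* If $n/m$ stays bounded, every equivariant estimator loses a fixed fraction of efficiency at some log-concave density, however large the samples are. This remains true within the smooth class considered by Saha, Das and Laha.
* If $n/m\to\infty$, one estimator has risk ratio tending to one uniformly over all log-concave densities, including those with infinite Fisher information.
* To keep the excess risk below a fraction $\epsilon$ for every $m$, a ratio $n/m$ of order $\epsilon^{-3/2}$ is necessary and, up to logarithms, sufficient.

To our knowledge, neither the dichotomy nor the rate has appeared before. Section 2 defines the price of adaptation, Section 3 constructs the estimator, and Section 4 states the results. Proofs are in the Appendix.

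## 2. Mathematical formulation

Let $\mathcal{LC}$ be the class of log-concave densities on $\mathbb R$. Let $\mathcal{LC}_0$ consist of the centered members with finite Fisher information whose score is Lipschitz on the interior of the support. Since the samples can be interchanged, we assume $3\le m\le n$ and write
$$k=n/m.$$

We consider equivariant estimators, that is, those satisfying $\widehat\Delta(X+a,Y+b)=\widehat\Delta(X,Y)+b-a$. Here $X$ and $Y$ denote the two sample vectors, and scalars are added to every coordinate. The risk of such an estimator does not depend on $(\mu,\Delta)$.

When $g$ is known, the best equivariant estimator of location from a sample $x$ is that of Pitman (1939):
$$T_g(x)=\frac{\int t\prod_i g(x_i-t)\,dt}{\int\prod_i g(x_i-t)\,dt}.$$
Let $R_m(g)$ be its mean squared error at sample size $m$. Its error has mean zero given the differences within the sample. Therefore every equivariant $\widehat\Delta$ satisfies
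$$E_g(\widehat\Delta-\Delta)^2=R_m(g)+R_n(g)+E_g\{\widehat\Delta-T_g(Y)+T_g(X)\}^2.\tag{2.1}$$
The best risk for known $g$ is thus $R_m(g)+R_n(g)$. We define the *price of adaptation* over a class $\mathcal G$ by
$$\rho_{m,n}(\mathcal G)=\inf_{\widehat\Delta\text{ equivariant}}\ \sup_{g\in\mathcal G}\ \frac{E_g(\widehat\Delta-\Delta)^2}{R_m(g)+R_n(g)}-1 .$$

*Examples:* $R_m(g)$ equals $1/m$ for the standard Gaussian density and $1/m^2$ for the standard exponential density. A small price over $\mathcal{LC}$ requires matching both the rate and the constant in these cases and in all intermediate ones.

### 2.1. Notation

We write $G$ for both the distribution function and the law of $g$, $\sigma^2$ for its variance, and $\psi=\log g$. The empirical distribution of $Y$ is $\mathbb H_n$. Derivatives of concave functions are right derivatives, and $|I|$ is the length of an interval $I$.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We fix a sufficiently large absolute constant $k_0$. For $k\ge k_0$ we put $\ell=\log k$, and $a\preceq b$ means $a\le C\ell^Cb$.

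## 3. Method

We estimate $\theta=-\Delta$, the location of the smaller sample relative to the larger one. Suppose first that $k\ge k_0$.

### 3.1. Preliminary estimators

The preliminary estimator is a two-sample analogue of the weighted dyadic mid-summaries of Wang and Gao (2026). Let $\mathcal D$ consist of the powers of two $i\le m/2$, including $1$, and their reflections $m+1-i$. Put $K=\lfloor(k-1)/2\rfloor$, and take disjoint groups $Y^0,\dots,Y^{2K}$ of size $m$ from the second sample. Using order statistics within groups, define
$$\widehat v_i=\frac1{2K}\sum_{j=1}^K\big(Y^{2j}_{(i)}-Y^{2j-1}_{(i)}\big)^2,\qquad \widehat\omega^{-2}=\sum_{i\in\mathcal D}\frac1{\widehat v_i},\qquad \widetilde\theta=\widehat\omega^2\sum_{i\in\mathcal D}\frac{X_{(i)}-Y^0_{(i)}}{\widehat v_i}.$$
These quantities serve only to provide the window
$$W=[\widetilde\theta-\widehat\lambda,\ \widetilde\theta+\widehat\lambda],\qquad\widehat\lambda=\ell^3\widehat\omega.$$

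### 3.2. Shape-constrained Pitman estimator

Let $\widehat g$ be the log-concave maximum likelihood estimator (MLE) based on $Y_1,\dots,Y_n$, without smoothing. Set
$$\widehat\theta=\frac{\int_W t\prod_{i=1}^m\widehat g(X_i-t)\,dt}{\int_W\prod_{i=1}^m\widehat g(X_i-t)\,dt},\qquad \widehat\Delta=-\widehat\theta,\tag{3.1}$$
with $\widehat\theta=\widetilde\theta$ if the denominator vanishes. This estimator is equivariant.

When $k<k_0$, a bounded risk ratio suffices. Put $m'=\lfloor m/k_0\rfloor$. If $m'\ge3$, we use $-\widetilde\theta$ computed with only $m'$ of the $X_i$. Otherwise we use $\overline Y-\overline X$.

## 4. Finite-sample properties

Define
$$\alpha_{m,n}=\frac{\min\{m,\ n^{1/5},\ k^{1/3}\}}{k}=\begin{cases}m^2/n,& m\le n^{1/5},\\ mn^{-4/5},& n^{1/5}\le m\le n^{2/5},\\ (m/n)^{2/3},& n^{2/5}\le m\le n.\end{cases}$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $3\le m\le n$,*
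$$c\,\alpha_{m,n}\ \le\ \rho_{m,n}(\mathcal{LC}_0)=\rho_{m,n}(\mathcal{LC})\ \le\ C\,\alpha_{m,n}\log^C(en/m).$$
*The estimator of Section 3 satisfies the upper bound.*

The logarithm involves only the ratio of the sample sizes. Since $k^{-1}\le\alpha_{m,n}\le k^{-2/3}$, we obtain an exact criterion.

**Corollary 4.2.** *Along any sequence of sample sizes $3\le m\le n$, we have $\rho_{m,n}(\mathcal{LC})\to0$ if and only if $n/m\to\infty$.*

The middle regime is the one suggested by density estimation. The squared Hellinger error of $\widehat g$ is $O(n^{-4/5})$ (Doss and Wellner, 2016; Kim and Samworth, 2016), and it accumulates over $m$ observations. That argument would demand $n\gg m^{5/4}$ for adaptation. The theorem shows that $n\gg m$ suffices, although the fitted law of the whole vector $X$ can then be far from the true one.

*Proof outline:* Let $\delta=\log(\widehat g/g)$. Pitman's formula depends on $\sum_i\delta(X_i-t)$ only through its increments in $t$. We bound these increments using a local inequality for the MLE, which holds simultaneously on all intervals. The two tails of mass about $k^{2/3}/m$ are treated separately by a Hellinger bound. Both parts cost $k^{-2/3}$. For very small $m$, integration over $t$ also removes the rapid oscillations of $\delta$, which gives $m^2/n$. For the lower bound, we perturb one shoulder of a flat-topped density by many small bumps, each of which moves the Pitman estimator.

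*Comparison with the one sample case:* Laha (2021) obtains the exact efficiency constant at a fixed regular symmetric log-concave density. Wang and Gao (2026) obtain uniformity over symmetric log-concave densities at the cost of a constant factor. In the two-sample model, Corollary 4.2 identifies when the exact constant and uniformity can be had together.

## 5. Discussion

Imbalance does not affect pointwise adaptation, but it determines whether uniform adaptation is possible. This is relevant when a small treated group is compared with a large control group. It is not an argument for unbalancing a fixed total sample, since the benchmark itself depends on the allocation.

We do not know whether the logarithm in Theorem 4.1 can be removed, nor whether $\rho_{n,n}(\mathcal{LC})$ has a limit. We have not optimized the constants or the window, and we make no claim about numerical performance at moderate $n/m$.

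## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* 2.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dalalyan, A., Golubev, G. and Tsybakov, A. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34.

Doss, C. and Wellner, J. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* 44.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function. *Bernoulli* 15.

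Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.

Kim, A., Guntuboyina, A. and Samworth, R. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* 46.

Kim, A. and Samworth, R. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.

Klaassen, C. (1978). Nonuniformity of the convergence of location estimators. Report SW 60/78, Mathematisch Centrum.

Klaassen, C. (1981). *Statistical Performance of Location Estimators*. Mathematical Centre Tracts 133.

Laha, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. *Electron. J. Stat.* 15.

Mammen, E. and Park, B. (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* 58.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23.

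Pitman, E. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Saha, R., Das, P. and Laha, N. (2023). Revisiting the two-sample location shift model with a log-concavity assumption. arXiv:2311.18277.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.* 1.

van der Vaart, A. and Wellner, J. (2021). Stein 1956: Efficient nonparametric testing and estimation. *Ann. Statist.* 49.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.* 41.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

# Appendix

Appendix A makes some reductions and states two propositions, which are proved in Appendices B and C. Appendices D and E prove the upper and lower bounds. The standard facts that we use are listed in Appendix F.

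## A. Proof architecture

By equivariance we take $\mu=\Delta=0$, so that both samples have density $g$.

We first show that $\mathcal{LC}_0$ and $\mathcal{LC}$ have the same price. Centering $g\in\mathcal{LC}$ changes no risk. Its convolution $g_h$ with $N(0,h^2)$ is then in $\mathcal{LC}_0$, because $-h^{-2}\le(\log g_h)''\le0$. Moreover, $\int(1+x^2)|g_h-g|\to0$ as $h\to0$. By Fatou's lemma, the risk of any estimator is lower semicontinuous along this family. On the other hand, $R_m$ is upper semicontinuous, being the infimum of $E(\overline X+U)^2$ over bounded shift-invariant $U$. The supremum of the risk ratio is therefore the same over both classes.

### A.1. Notation

Put $\bar G=\min(G,1-G)$. The quantiles of orders $2^{-j}$ and $1-2^{-j}$, $j\ge1$, cut the interior of the support into intervals, which we call *blocks*. For a block $B$, put
$$u_B=G(B),\qquad s_B=mu_B,\qquad L_B=|B|,$$
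and let $B^*$ be the union of $B$ and its two neighbors. By Fact 1, on $B$ and any bounded number of its successive neighbors,
$$g\asymp u_B/L_B,\qquad|\psi'|\lesssim1/L_B,\tag{A.1}$$
and all these blocks have length $\asymp L_B$. Define
$$\omega^{-2}=\sum_{B:\ s_B\ge1/16}s_B/L_B^2 .$$
This is the analogue of the dyadic quantile functional of Wang and Gao (2026). It satisfies
$$\omega/L_B\le s_B^{-1/2}\ \text{ if }s_B\ge\tfrac1{16},\qquad\qquad L_B\lesssim\sigma\lesssim m\omega\ \text{ for all }B.\tag{A.2}$$
The second pair of bounds follows from $u_B/L_B\le\|g\|_\infty$, $g\ge\|g\|_\infty\bar G$ and $\|g\|_\infty\asymp1/\sigma$.

For $k\ge k_0$, put $\Omega=2\ell^5\omega$. For an interval $I$, define
$$\Lambda(I)=\ell+\log\Big(1+n\sup_I\bar G\Big),\qquad N(I)=\frac{\Lambda(I)\sqrt{1+nG(I)}}n,\qquad M(I)=\Lambda(I)^2N(I).$$
Call a block *regular* if $nu_B\ge\ell^7$, and put $\epsilon_B=\Lambda(B)^3/\sqrt{nu_B}$. Regular blocks have $\epsilon_B\lesssim\ell^{-1/2}$, which is small because $k_0$ is large. Finally, let $\widehat G$ be the law of $\widehat g$, and write
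$$\widehat\psi=\log\widehat g,\qquad\nu=\widehat G-G,\qquad\delta=\widehat\psi-\psi,\qquad r=e^\delta-1.$$

### A.2. The two propositions

**Proposition 1.**

*(a) $R_m(g)\gtrsim\omega^2$.*

*(b) If $k\ge k_0$, then $E\widetilde\theta^4+E\widehat\omega^4\lesssim\omega^4$ and $P(|\widetilde\theta|\le\widehat\lambda\le\Omega/2)\ge1-2k^{-10}$.*

**Proposition 2.** *Let $k\ge k_0$. There is an event $\mathcal E$, depending only on $Y$, with $P(\mathcal E^c)\lesssim k^{-10}$, on which the following hold.*

*(a) For every interval $I$, $\ |\nu(I)|+|(\mathbb H_n-G)(I)|\lesssim M(I)$.*

*(b) Let $B$ be regular, and rescale the line so that $L_B=1$. On $B^*$, the functions $\widehat\psi'$ and $\delta'$ have supremum norm and total variation $O(1)$, and $|\delta|\lesssim\epsilon_B^{2/3}$. Moreover, for $|\tau|\le c$,*
$$\int_B\delta'^2\lesssim\epsilon_B^{2/3},\qquad\int_B\delta^2\lesssim\epsilon_B^{8/5},\qquad\int_B\{\delta(x+\tau)-\delta(x)\}^2dx\lesssim\epsilon_B|\tau|^{3/2}.$$

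Proposition 1 already gives the upper bound for $k<k_0$, where $\alpha_{m,n}\asymp1$. If $m'\ge3$, replacing $m$ by $m'$ changes $\omega$ by a bounded factor, by (A.1). If $m'<3$, then $m$ is bounded, and the difference of means has risk at most $2\sigma^2\lesssim\omega^2$.

## B. Proof of Proposition 1

### B.1. Step 1: the Pitman risk

Take $t=c\omega$ with $c$ small. By (A.1) and (A.2), the blocks with $s_B\ge1/16$ contribute at most $Ct^2\sum u_B/L_B^2=Cc^2/m$ to $\int(\sqrt g-\sqrt{g(\cdot-t)})^2$. The two remaining tails each have $G$-mass $u<1/(8m)$. Each has mass at most $2u$ under the shifted law, so together they contribute at most $6u$.

The integral is therefore at most $1/m$, and the two product measures have Hellinger affinity at least $1/2$. Le Cam's two-point bound gives (a).

### B.2. Step 2: variances of order statistics

Put $v_i=\operatorname{Var}X_{(i)}$. We claim that, for all real $a_i$,
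$$\operatorname{Var}\sum_{i\in\mathcal D}a_iX_{(i)}\lesssim\sum_{i\in\mathcal D}a_i^2v_i,\qquad\qquad\omega_0^{-2}:=\sum_{i\in\mathcal D}v_i^{-1}\asymp\omega^{-2}.\tag{B.1}$$
By reflection, it suffices to consider $i\le m/2$. Let $h=g\circ G^{-1}$, $u=i/m$ and $L_i=u/h(u)$. Rényi's representation gives
$$X_{(i)}=G^{-1}(U_i),\qquad U_i=\exp\Big(-\sum_{l=i}^mZ_l/l\Big),$$
with independent standard exponentials $Z_l$. Here $U_i\sim\mathrm{Beta}(i,m+1-i)$. By Fact 1,
$$\frac{U_i}{h(U_i)}\le\frac{2U_i+u}{(1-U_i)h(u)}.$$
Since $m-i\ge2$, we have $E\{U_i/(1-U_i)\}^2=i(i+1)/\{(m-i)(m-i-1)\}\lesssim u^2$. Thus $\|U_i/h(U_i)\|_2\lesssim L_i$. Fact 4 now gives
$$\operatorname{Var}\sum a_iX_{(i)}\lesssim\sum_l\frac1{l^2}\Big(\sum_{i\le l}|a_i|L_i\Big)^2\lesssim\sum_{i,i'}\frac{|a_ia_{i'}|L_iL_{i'}}{\max(i,i')}\lesssim\sum_i\frac{a_i^2L_i^2}{i}.$$
The last step holds because the indices are powers of two.

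Conversely, $U_i$ has density $O(m/\sqrt i)$ by Fact 2. On the event $\{U_i\le4u\}$, which has probability at least $3/4$, we have $h(U_i)\le4h(u)$. Hence the density of $X_{(i)}$ is $O(\sqrt i/L_i)$ on a set of probability at least $3/4$. It follows that $v_i\asymp L_i^2/i$. Together with (A.1), this proves (B.1).

### B.3. Step 3: the estimated weights

By Fact 2, linear combinations of order statistics are log-concave. Thus $\xi_i=\widehat v_i/v_i$ is the average of the squares of $K$ independent copies of a standardized log-concave variable $V$. Consequently $\|\xi_i\|_p\lesssim p^2$ for $p\ge1$. The arithmetic–geometric mean inequality gives
$$E\xi_i^{-K/4}\le(E|V|^{-1/2})^K\le C^K,$$
so $\|\xi_i^{-1}\|_p\lesssim1$ for $p\le K/4$.

The weights $q_i=\omega_0^2/v_i$ sum to one, and
$$\widehat\omega^2/\omega_0^2=\Big(\sum q_i/\xi_i\Big)^{-1}\le\sum q_i\xi_i .$$
Hence $\|\widehat\omega\|_p\lesssim p\,\omega$. Given the $\widehat v_i$, the variable $\widetilde\theta$ is centered and log-concave. By (B.1), its conditional variance is at most $C\widehat\omega^4\omega_0^{-2}\sum q_i\xi_i^{-2}$. Hölder's inequality gives $\|\widetilde\theta/\widehat\omega\|_p\lesssim p^2$ for $1\le p\le K/8$.

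The moment bounds in (b) follow. Markov's inequality with $p=\ell$ bounds each of $P(|\widetilde\theta|>\ell^3\widehat\omega)$ and $P(\widehat\omega>\ell^2\omega)$ by $(C/\ell)^\ell\le k^{-10}$. ∎

## C. Proof of Proposition 2

Part (a) is a local inequality of Marshall type; a global one, for a subclass of densities, is Lemma 2 of Kim, Guntuboyina and Samworth (2018). The passage from (a) to (b) is an interpolation argument in the spirit of Nemirovski (1985).

### C.1. Step 1: the event $\mathcal E$

Let $\mathcal E$ be the event that
$$\min_j\bar G(Y_j)\ge k^{-10}/n\quad\text{and}\quad|(\mathbb H_n-G)(I)|\le CN(I)\ \text{ for all intervals }I.$$
The first requirement fails with probability at most $2k^{-10}$.

For the second, consider intervals whose endpoints are quantiles of orders $j/n$. By Bernstein's inequality, each violates the bound with probability at most $2e^{-10\Lambda(I)}$. Only $O(z^2)$ of them have $1+n\sup_I\bar G\le z$, so these probabilities sum to $O(k^{-10})$. Any other interval lies between two such intervals, the smaller possibly empty, whose masses differ by at most $2/n$. This proves $P(\mathcal E^c)\lesssim k^{-10}$.

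We record two further observations. First, if $I\subset I'$ and $G(I)>0$, then
$$M(I')/G(I')\lesssim M(I)/G(I).\tag{C.1}$$
Indeed, put $z=(1+nG(I'))/(1+nG(I))$, so that $1\le z\le G(I')/G(I)$. Since $\sup_{I'}\bar G\le\sup_I\bar G+G(I')$ and $G(I)\le2\sup_I\bar G$, we have $\Lambda(I')\le\Lambda(I)+\log3z$. Now use $(1+\log 3z)^3\lesssim\sqrt z$.

Second, on $\mathcal E$, Fact 1 bounds the oscillation of $\psi$ on any $I\subset[Y_{(1)},Y_{(n)}]$ by $\log(1+k^{10}nG(I))\lesssim\Lambda(I)$. Bounding $\psi$ below by its chords from a maximizer on $I$ then yields
$$\sup_Ig/G(I)\lesssim\Lambda(I)/|I|.\tag{C.2}$$

### C.2. Step 2: proof of (a)

We work on $\mathcal E$. If both endpoints of $I$ are knots of $\widehat\psi$, then $|\nu(I)|\lesssim N(I)$ by Fact 3. The same bound holds outside the range of the data, where $\widehat G$ and $\mathbb H_n$ have no mass. It therefore suffices to treat $I\subset J=[a,b]$, where $a<b$ are consecutive knots. On $J$, the function $r$ is convex. Let $x_0$ be a minimizer.

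*Upper bound on $\nu(I)$.* For $x\in J$, Fact 3 gives
$$\int_a^x(x-y)r(y)\,dG(y)=\int_a^x\nu[a,y]\,dy\le\int_a^x(\mathbb H_n-G)[a,y]\,dy\lesssim(x-a)N([a,x]).$$
If $x\le x_0$, both $x-y$ and $r(y)$ are nonincreasing in $y\in[a,x]$. They are therefore nonnegatively correlated under $G(\cdot\mid[a,x])$. By (C.2), the mean of $x-y$ under this law is at least $c(x-a)/\Lambda([a,x])$. Hence
$$\nu[a,x]\le C\Lambda([a,x])N([a,x]).\tag{C.3}$$
For $I=[x',x]\subset[a,x_0]$, monotonicity of $r$ gives $\nu(I)/G(I)\le\nu[a,x]/G[a,x]$. By (C.1), $\nu(I)\le CM(I)$. Reflection covers subintervals of $[x_0,b]$, so the bound holds for all $I\subset J$.

*Lower bound on $\nu(I)$.* Inequality (C.3) and its reflection give $\int_Jr_+\,dG\lesssim\Lambda(J)N(J)$. Since $|\nu(J)|\lesssim N(J)$,
$$\eta:=\frac1{G(J)}\int_J|r|\,dG\lesssim\frac{\Lambda(J)N(J)}{G(J)}.$$
One side of $x_0$, say $[x_0,b]$, carries at least half the mass of $J$. By Markov's inequality and (C.2), it contains points $z<z'$ with $|r(z)|,|r(z')|\le4\eta$ and $z'-z\gtrsim|J|/\Lambda(J)$. Extrapolating the chord through these points, convexity gives
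$$r(x_0)\ge-C\Lambda(J)\eta\ge-CM(J)/G(J).$$
Thus $\nu(I)\ge r(x_0)G(I)\ge-CM(I)$, again by (C.1).

### C.3. Step 3: proof of (b)

Write $u=u_B$ and $\epsilon=\epsilon_B$, and take $L_B=1$. By (a), each of the seven blocks centered at $B$ has $\widehat G$-mass $\asymp u$. The outer two therefore contain points where $\widehat g\gtrsim u$. By log-concavity, $\widehat g\gtrsim u$ on the inner five.

If the maximum of $\widehat g$ on these five blocks is $Hu$ with $H\ge2$, their mass is at least $cHu/\log H$. Hence $H\lesssim1$. The concave function $\widehat\psi$ thus has bounded oscillation on five blocks, and so it has bounded slope on $B^*$. Together with (A.1), this shows that $\widehat\psi'$, $\delta'$, $r$ and $r'$ have supremum norm and total variation $O(1)$ on $B^*$.

The function $u/g$ has the same property. By (a) and integration by parts, every interval $I\subset B^*$ satisfies
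$$\Big|\int_Ir\,dx\Big|=\Big|\int_Ig^{-1}d\nu\Big|\lesssim\epsilon\sqrt{|I|+1/(nu)}.$$
For $|I|\le1/(nu)$ we can instead use the boundedness of $r$. In all cases,
$$\Big|\int_Ir\,dx\Big|\lesssim\epsilon\sqrt{|I|}.\tag{C.4}$$

If $|r|=y>0$ at some point of $B^*$, then $|r|\ge y/2$ on a subinterval of length $\asymp y$. So (C.4) gives $\|r\|_\infty\lesssim\epsilon^{2/3}$ on $B^*$. Integration by parts gives $\int r'^2\lesssim\|r\|_\infty$.

Next let $r_\tau(x)=\tau^{-1}\int_x^{x+\tau}r$, for $x$ such that $[x,x+\tau]\subset B^*$. Its derivative has norm and variation $O(1)$, while $\|r_\tau\|_\infty\lesssim\epsilon\tau^{-1/2}$ by (C.4). The same integration by parts yields
$$\int\{r(x+\tau)-r(x)\}^2dx=\tau^2\int r_\tau'^2\lesssim\epsilon\tau^{3/2}.$$
Finally,
$$\int_Br^2\le2\int_B(r-r_\tau)^2+2\|r_\tau\|_\infty^2\lesssim\epsilon\tau^{3/2}+\epsilon^2/\tau,$$
and we take $\tau=\epsilon^{2/5}$. Since $|r|\le1/2$, all these bounds pass to $\delta=\log(1+r)$. ∎

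## D. Proof of the upper bound in Theorem 4.1

Let $k\ge k_0$. Put $p(x)=\prod_{i\le m}g(x_i)$ and
$$\pi(t)=\frac{p(X-t)}{\int p(X-s)\,ds},\qquad T=T_g(X)=\int t\,\pi(t)\,dt.$$
Given $Y$, the estimator $\widehat\theta$ is equivariant in $X$, so $E\widehat\theta^2=R_m(g)+E(\widehat\theta-T)^2$. By Proposition 1(a), it suffices to prove
$$E(\widehat\theta-T)^2\preceq\omega^2\alpha_{m,n}.\tag{D.1}$$

### First step: a perturbation inequality

Put $\zeta=\int_{W^c}|t-\widetilde\theta|\,\pi(t)\,dt$. Jensen's inequality, Fact 5 and Proposition 1 give
$$E\zeta^2\le E\big[\widetilde\theta^2\,1\{|\widetilde\theta|>\widehat\lambda\}\big]\lesssim\omega^2k^{-5}.$$
We always have $|T-\widetilde\theta|\le\widehat\lambda+\zeta$ and $|\widehat\theta-T|\le2\widehat\lambda+\zeta$. By the Cauchy–Schwarz inequality, the complement of
$$\mathcal F=\mathcal E\cap\{|\widetilde\theta|\le\widehat\lambda\le\Omega/2\}$$
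therefore contributes $\preceq\omega^2k^{-5}$ to (D.1). On $\mathcal F$ we have $W\subset[-\Omega,\Omega]$ and $\widehat\lambda\preceq\omega$.

Let $q(t)$ be any positive multiple of $\prod_i\widehat g(X_i-t)$, and let $S(t)$ be any bounded function. Put $\varrho=\int_W|q-\pi(1+S)|$. We claim that
$$|\widehat\theta-T|\lesssim\zeta+\widehat\lambda\min(\varrho,1)+\widehat\lambda\,1\Big\{\int|S|\pi>\tfrac18\Big\}+1\{\zeta\le\widehat\lambda/8\}\,\Big|\int_W(t-T)\pi S\Big|.\tag{D.2}$$
If any of $\zeta/\widehat\lambda$, $\varrho$ and $\int|S|\pi$ exceeds $1/8$, this follows from $|\widehat\theta-T|\le2\widehat\lambda+\zeta$. Otherwise $\pi(W^c)\le\zeta/\widehat\lambda\le1/8$, so $\int_Wq\ge1/2$. Also $|t-T|\le3\widehat\lambda$ on $W$, and
$$\Big|\int_W(t-T)\pi\Big|=\Big|\int_{W^c}(t-T)\pi\Big|\le3\zeta.$$
Substituting these bounds in $\widehat\theta-T=\int_W(t-T)q\big/\int_Wq$ proves (D.2).

### Second step: the tails

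In this step and the next, we prove (D.1) with $\min(n^{1/5},k^{1/3})/k$ in place of $\alpha_{m,n}$. We fix $Y$ in $\mathcal E$ and write $E_X$ for expectation over $X$.

Call the union of the blocks with $s_B\ge k^{2/3}$ the *core*. Let $\chi$ equal one on the core, decrease linearly to zero across the two adjacent blocks, and vanish elsewhere. If the core is empty, take $\chi=0$. Define
$$\eta=\chi\delta,\qquad\widetilde g=\widehat ge^{-\eta},\qquad D(t)=\sum_i\eta(X_i-t),$$
with $\eta=0$ where $\chi=0$. Let $\widetilde\pi$ be the normalization of $\prod_i\widetilde g(X_i-t)$, or zero if its integral vanishes. We use (D.2) with $S=0$ and $q=\widetilde\pi e^{D-D(0)}$. On $\mathcal F$,
$$\min(\varrho,1)\lesssim\|\widetilde\pi-\pi\|_1+\sup_{|t|\le\Omega}|D(t)-D(0)|.\tag{D.3}$$

The function $\widetilde g$ equals $g$ on the core, and lies between $g$ and $\widehat g$ elsewhere. Outside the regular blocks, both $G$ and $\widehat G$ have mass $\preceq1/n$, by Proposition 2(a). Blocks outside the core have $nu_B\le\min(n,k^{5/3})$. Summing a geometric series, Proposition 2(b) gives
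$$\int(\sqrt{\widetilde g}-\sqrt g)^2\preceq\frac1n+\sum_{\substack{B\text{ regular},\\ \text{not in the core}}}u_B\epsilon_B^{8/5}\preceq\frac{\min(n^{1/5},k^{1/3})}n.$$
By Fact 5, $E_X\|\widetilde\pi-\pi\|_1^2\preceq\min(n^{1/5},k^{1/3})/k$.

### Third step: the core

If the core is empty, then $D=0$. Otherwise $n^{1/5}\ge k^{1/3}$, and we must show that
$$E\Big[1_{\mathcal E}\sup_{|t|\le\Omega}|D(t)-D(0)|^2\Big]\preceq k^{-2/3}.\tag{D.4}$$
Sums below run over the blocks with $s_B\ge k^{2/3}/4$. These blocks are regular, and $\Omega/L_B\preceq k^{-1/3}$ is small. We use repeatedly that, for fixed $a>0$,
$$\epsilon_B=\frac{\Lambda(B)^3}{\sqrt{ks_B}},\qquad\sum\Lambda(B)^Cs_B^{-a}\preceq k^{-2a/3},\qquad\frac{m\omega u_B}{L_B}\le\sqrt{s_B}.$$

*Fluctuations.* Since $|\chi'|\lesssim1/L_B$ on $B^*$, the increment bound in Proposition 2(b) also holds for $\eta$. For $|t|,|t'|\le\Omega$, it gives
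$$\operatorname{Var}_X\{D(t)-D(t')\}\lesssim\sum s_B\epsilon_B\Big(\frac{|t-t'|}{L_B}\Big)^{3/2}\le\Big(\frac{|t-t'|}\omega\Big)^{3/2}\sum s_B^{1/4}\epsilon_B\preceq k^{-2/3}\Big(\frac{|t-t'|}\Omega\Big)^{3/2}.$$
Put $\beta(t)=E_XD(t)$. On the grid of mesh $2^{-j}\Omega$, the largest increment of $D-\beta$ between adjacent points has $L_2$ norm $\preceq2^{j/2}2^{-3j/4}k^{-1/3}$. Summing over $j$, and using continuity, proves (D.4) for $D-\beta$.

*The mean.* We have $\beta'(t)=m\int\eta(x)g'(x+t)\,dx$. The variation of $g'$ on $B^*$ is $O(u_B/L_B^2)$. Hence, for $|t|\le\Omega$,
$$\omega|\beta'(t)-\beta'(0)|\lesssim\omega\Omega\sum\epsilon_B^{2/3}s_B/L_B^2\preceq\max_B\epsilon_B^{2/3}\preceq k^{-5/9}.$$
It remains to bound $\omega\beta'(0)=m\omega\int\chi\psi'\delta\,dG$. Using $r\,dG=d\nu$ and $\psi'=\widehat\psi'-\delta'$, we write it as $A_1+A_2+A_3-A_4$, where
$$\begin{aligned}A_1&=m\omega\int\chi\psi'(\delta-r)\,dG,&A_2&=m\omega\int\chi\psi'\,d(\mathbb H_n-G),\\ A_3&=m\omega\int\chi\widehat\psi'\,d(\widehat G-\mathbb H_n),&A_4&=m\omega\int\chi\delta'\,d(\widehat G-\mathbb H_n).\end{aligned}$$

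Since $|\delta-r|\lesssim\delta^2$, we have $|A_1|\lesssim\sum\sqrt{s_B}\,\epsilon_B^{8/5}\preceq k^{-1/2}$.

The integrand of $A_2$ is deterministic. Without conditioning on $Y$, we get $EA_2^2\lesssim m^2\omega^2n^{-1}\sum u_B/L_B^2\le1/k$.

For $A_3$, integrate by parts. The measure $d\widehat\psi'$ is carried by the knots, where both one-sided limits of $|\widehat G-\mathbb H_n|$ are at most $1/n$. It contributes $\lesssim\sum m\omega/(nL_B)\lesssim1/k$. The derivative $\chi'$ is carried by two blocks. On them $|\widehat G-\mathbb H_n|\lesssim u_B\epsilon_B$, by Proposition 2(a) applied to tails. They contribute $\lesssim\sqrt{s_B}\,\epsilon_B\preceq k^{-1/2}$.

For $A_4$, rescale a block to unit length. There $f=\chi\delta'$ has variation $O(1)$, and $\int_B|f|\lesssim\epsilon_B^{1/3}$. Cut $B$ into $\lceil\epsilon_B^{-1/3}\rceil$ equal pieces. Every subinterval of a piece has $(\widehat G-\mathbb H_n)$-measure $O(u_B\epsilon_B^{7/6})$, by Proposition 2(a). The integral of $f$ over a piece is at most a constant times this bound, multiplied by $\inf|f|$ plus the variation of $f$ on that piece. These multipliers sum to $O(1)$. Returning to the original scale,
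$$|A_4|\lesssim\sum\sqrt{s_B}\,\epsilon_B^{7/6}\preceq k^{-1/2}.$$

Thus $\sup_{|t|\le\Omega}|\beta(t)-\beta(0)|\preceq k^{-1/2}+|A_2|$, which proves (D.4). Together with (D.2) and (D.3), this proves (D.1) whenever $m\ge n^{1/5}$.

### Fourth step: the case $m\le n^{1/5}$

Now $\log n\asymp\ell$. Let $\mathcal C$ be the union of the regular blocks, and put $\phi=r1_{\mathcal C}$ and $\check g=g(1+\phi)$. On $\mathcal E$, Proposition 2 gives $|\phi|\le1/2$ and
$$\|\check g-\widehat g\|_1+\Big|\int\phi\,dG\Big|\preceq\frac1n,\qquad\int\phi^2dG\preceq n^{-4/5},\qquad\int\phi^4dG\lesssim\sum_{B\subset\mathcal C} u_B\epsilon_B^2\preceq\frac1n.\tag{D.5}$$
By (A.2) and Proposition 2(a), we also have
$$|\mathcal C|\preceq m\omega,\qquad|\nu(I)|\preceq\sqrt{G(I)/n}\quad\text{for intervals }I\subset\mathcal C.\tag{D.6}$$
For $G(I)\le1/n$, the last bound follows from $|\phi|\le1/2$.

We use (D.2) with $S(t)=\sum_i\phi(X_i-t)$ and $q(t)=\prod_i\widehat g(X_i-t)/\int p(X-s)\,ds$.

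*Nonlinear terms.* Put $Q(x)=\prod(1+\phi(x_i))-1-\sum\phi(x_i)$. Expanding the square and using independence gives
$$E_XQ(X)^2\le\sum_{j\ge2}\frac1{j!}\Big(m\int\phi^2dG+2m\Big|\int\phi\,dG\Big|\Big)^j\preceq m^2n^{-8/5}.$$
Also $\|\widehat g^{\otimes m}-\check g^{\otimes m}\|_1\preceq m/n$. By Fact 5,
$$E_X\min(\varrho,1)^2\lesssim\|\widehat g^{\otimes m}-\check g^{\otimes m}\|_1+E_XQ(X)^2\preceq m^2/n.$$
Similarly, Fact 5 and (D.5) give $P_X(\int|S|\pi>1/8)\lesssim E_XS(0)^4\preceq m^2/n$.

*The linear term.* Split $\phi$ at a mode of $g$. By reflection, it suffices to treat the part to the left of the mode, which we again call $\phi$, with $S$ defined accordingly. For $0<w\le\Omega$, put $\xi_w(x)=\int_x^{x+w}\phi$.

On the support of $\phi$, the density $g$ is nondecreasing. The layer-cake formula for $1/g$ gives $\xi_w(x)=\int_0^{1/g(x)}\nu(I_y)\,dy$, where the $I_y\subset\mathcal C$ are intervals with $G(I_y)\le w/y$. By (D.6),
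$$|\xi_w(x)|\preceq\sqrt{\frac w{ng(x)}},\qquad\text{so}\qquad\int\xi_w^2\,dG\preceq\frac{w(|\mathcal C|+w)}n\preceq\frac{wm\omega}n.$$
Moreover, $\int\xi_w\,dG$ is the $\nu$-integral of $\int_0^wg(z-s)/g(z)\,ds$ over the points $z\in\mathcal C$ left of the mode. This function of $z$ is monotone by log-concavity, and takes values in $[0,w]$. Hence $|\int\xi_w\,dG|\preceq w/\sqrt n$. Consequently,
$$E_X\Big\{\sum_i\xi_w(X_i)\Big\}^2\preceq m^2w\omega/n.\tag{D.7}$$

Let $\kappa$ be the positive or the negative part of $(t-T)\pi(t)1_W(t)$. By Fact 2, $\kappa\lesssim1$. On $\mathcal F\cap\{\zeta\le\widehat\lambda/8\}$, we have $\kappa\le2\Omega\pi$. Since $\kappa$ is log-concave, each set $\{\kappa>y\}$, $y>0$, is an interval, and its length is at most $\Omega$.

We now use the Rademacher–Menshov decomposition. Take nested grids of meshes $w_j=2^{-j}\Omega$, $0\le j\le\lceil\log_2n\rceil$, with a common origin $z$. Each set $\{\kappa>y\}$ is a disjoint union of at most two cells of each mesh and a remainder of length at most $2\Omega/n$. Integrating over $y$ and using $|S|\le m$, we get
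$$\int\kappa S=\sum_{\text{cells }I}a_I\int_IS+O(m\Omega/n),$$
where $0\le a_I\le\inf_I\kappa$, and the coefficients of each mesh sum to $O(1)$.

For a cell $I=(t-w,t]$, we have $a_I\le2\Omega\pi(t)$ and $\int_IS=\sum_i\xi_w(X_i-t)$. Apply the Cauchy–Schwarz inequality and average over $z\in[0,\Omega]$. This yields
$$\Big(\int\kappa S\Big)^2\lesssim\ell\sum_j\frac\Omega{w_j}\int\Big\{\sum_i\xi_{w_j}(X_i-t)\Big\}^2\pi(t)\,dt+\Big(\frac{m\Omega}n\Big)^2.$$
By Fact 5 and (D.7), the right side has expectation $\preceq\omega^2m^2/n$. All terms in (D.2) are now bounded, and (D.1) follows. ∎

## E. Proof of the lower bound in Theorem 4.1

Put $s=\min(m,k^{2/3})$ and $d=k\alpha_{m,n}$. Considering $m\le n^{2/5}$ and $m>n^{2/5}$ separately shows that
$$1\le\sqrt s\le d\le s,\qquad d^5\le ks.\tag{E.1}$$

### First step: a family of densities

Let $A=m/s$ and $L=\{1+2\log(s/d)\}^{1/2}$, so that $1\le L\le d$. Define
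$$g_0(x)=e^{\psi_0(x)}\propto\exp\{-(|x|-A)_+^2/2\}\,1\{|x|\le A+L\}.$$
Then $g_0\asymp s/m$ on $[-A-1,A+1]$. Its minimum on the support, attained at the endpoints, is $\asymp d/m$.

Let $w=\varepsilon/d$, where $\varepsilon$ is a small absolute constant. Implied constants do not depend on $\varepsilon$ until we fix it at the end of the second step. We have
$$Lw\le\varepsilon,\qquad sw^2\le\varepsilon^2,\qquad sw\ge\varepsilon.$$

Fix a $C^2$ function $b$, supported in $[-5,5]$, with $b(x)=x$ on $[-3,3]$. Choose $J\asymp1/w$ points $z_j\in[A+1/3,A+2/3]$, spaced $20w$ apart. Put $b_j=b((\cdot-z_j)/w)$ and
$$g_\vartheta\propto g_0\exp\Big(\sum_j\vartheta_jb_j\Big),\qquad\vartheta\in[-a,a]^J,\qquad a=w^2/\|b''\|_\infty.$$
These densities are log-concave, because $\psi_0''=-1$ on the supports of the $b_j$.

They also satisfy $g_\vartheta\gtrsim d/m$ on their common support. The equivariant estimator $X_{(1)}+A+L$ therefore exceeds $x>0$ with probability at most $e^{-cdx}$. Thus
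$$R_m(g_\vartheta)+R_n(g_\vartheta)\le2R_m(g_\vartheta)\lesssim d^{-2}.\tag{E.2}$$

### Second step: sensitivity of the Pitman estimator

Write $T_\vartheta=T_{g_\vartheta}$ and $p_\vartheta=g_\vartheta^{\otimes m}$. Draw $X\sim p_0$. Let $X'$ share its minimum and maximum, with the other $m-2$ coordinates redrawn independently from their conditional law. Then $X'\sim p_0$ as well.

Let $\mathcal A$ be the event that both gaps
$$a_1=X_{(1)}+A+L,\qquad a_2=A+L-X_{(m)}$$
lie in $[w,2w]$. Since $g_0\asymp d/m$ within $2w$ of the endpoints, $P(\mathcal A)\gtrsim\varepsilon^2$. For the rest of this step, we condition on extremes in $\mathcal A$.

Let $N_x=\#\{i:|x_i|\ge A-1\}$. Call a sample $x$ *good* if its extremes are in $\mathcal A$ and
$$w\Big|\sum_i\psi_0'(x_i)\Big|\le\varepsilon^{1/4},\qquad w^2N_x\le\varepsilon^{1/2}.$$
For a non-extreme coordinate, $\psi_0'$ has mean $O(d/m)$ and second moment $O(s/m)$. The extremes contribute at most $2L$ to the sum. Hence $E\{\sum\psi_0'(X_i)\}^2\lesssim d^2$, and also $EN_X\lesssim s$. By Markov's inequality, the event $\mathcal B$ that both $X$ and $X'$ are good has conditional probability $1-O(\varepsilon^{3/2})$.

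For good $x$, we have $|\log(p_\vartheta/p_0)(x)|\lesssim w^2(N_x+s)$, and so
$$p_\vartheta(x)\ge p_0(x)/2.\tag{E.3}$$
The density $\pi_\vartheta(t)\propto p_\vartheta(x-t)$ is supported on $I=[-a_2,a_1]$. Taylor's formula for $\psi_0$ shows that it equals $\{1+O(\varepsilon^{1/4})\}/|I|$ there.

Put $D_j(t)=\sum_ib_j(x_i-t)$, and let the subscript $I$ refer to the uniform law on $I$. For good $x$, uniformly in $\vartheta$,
$$\frac{\partial T_\vartheta(x)}{\partial\vartheta_j}=\operatorname{Cov}_{\pi_\vartheta}(t,D_j)=V_j(x)+O\big(\varepsilon^{1/4}w\sqrt{\operatorname{Var}_ID_j}\big),\tag{E.4}$$
where $V_j(x)=\sum_iK_j(x_i)$ and $K_j(z)=\operatorname{Cov}_I(t,b_j(z-t))$.

The function $K_j$ is $O(w)$ and vanishes for $|z-z_j|>7w$. For $|z-z_j|\le w$, it equals $-|I|^2/(12w)\le-w/3$. The non-extreme coordinates are conditionally i.i.d., and $m-2\asymp m$. Therefore
$$E\{V_j(X)-V_j(X')\}^2\asymp sw^3,\qquad E\{V_j(X)-V_j(X')\}^4\lesssim sw^5+s^2w^6\lesssim s^2w^6/\varepsilon.$$
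By the Cauchy–Schwarz inequality, $\mathcal B^c$ contributes only $O(\varepsilon^{1/4}sw^3)$ to the first expectation.

For $t\in I$, we have $\operatorname{Var}D_j(t)\lesssim sw$. Since $|g_0'|\lesssim s/m$ inside the support, also $|ED_j(t)-ED_j(0)|\lesssim sw^2$. Thus $E\operatorname{Var}_ID_j\lesssim sw$, and the error term in (E.4) has mean square $O(\varepsilon^{1/2}sw^3)$.

Put $f(\vartheta)=T_\vartheta(X')-T_\vartheta(X)$, and let $\Pi$ be the prior in Fact 6. We now fix $\varepsilon$ small enough that both errors are dominated by the main term. Summing over $j$ and removing the conditioning gives
$$E\Big[1_{\mathcal B}\,\Big|\int\nabla f\,d\Pi\Big|^2\Big]\gtrsim Jsw^3\asymp sw^2.\tag{E.5}$$

### Third step: the information bound

Let $\widehat\Delta$ be equivariant. By (2.1), its excess risk at $g_\vartheta$ is $E_\vartheta U^2$, where $U(x,Y)=\widehat\Delta(x,Y)-T_\vartheta(Y)+T_\vartheta(x)$.

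Take $Y\sim g_\vartheta^{\otimes n}$, independent of the pair $(X,X')$ above. By (E.3), the excess risk is at least
$$\tfrac18E\big[1_{\mathcal B}\{U(X,Y)-U(X',Y)\}^2\big]=\tfrac18E\big[1_{\mathcal B}\{\widehat\Delta(X,Y)-\widehat\Delta(X',Y)-f(\vartheta)\}^2\big].$$
Note that $T_\vartheta(Y)$ has cancelled, and that the law of $(X,X')$ does not depend on $\vartheta$.

The Fisher information matrix of $Y$ is $n$ times the covariance matrix of $(b_j(Y_1))_j$. The $b_j$ have disjoint supports, so its operator norm is $O(nsw/m)=O(ksw)$. By (E.1), we also have $a^{-2}\asymp w^{-4}\lesssim ksw$.

Apply Fact 6 conditionally on $(X,X')$, and then use (E.5). The excess risk, averaged over $\Pi$, is at least
$$c\,\frac{sw^2}{ksw}\asymp\frac1{kd}.$$
Dividing by (E.2) gives $\rho_{m,n}(\mathcal{LC})\gtrsim d/k=\alpha_{m,n}$. ∎

## F. Technical facts

**Fact 1** (Bobkov, 1996, Proposition A.1). If $g$ is log-concave, then $g\circ G^{-1}$ is positive and concave on $(0,1)$. Consequently, in the interior of the support,
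$$\frac{g(y)}{g(x)}\le1+\frac{|G(y)-G(x)|}{\bar G(x)},\qquad|\psi'|\le\frac g{\bar G},\qquad g\ge\|g\|_\infty\bar G.$$

**Fact 2.** Linear images of log-concave random vectors are log-concave (Prékopa, 1973). This applies to order statistics, whose joint density is $m!\prod g(x_i)$ on a convex cone.

A log-concave density $f$ with mean $x_0$ and variance $v^2$ satisfies $f(x)\le Cv^{-1}e^{-c|x-x_0|/v}$ (see Kim and Samworth, 2016, Theorem 2). Hence $\|f\|_\infty\asymp1/v$ and $|x-x_0|f(x)\lesssim1$, and the centered $L_p$ norm is $O(pv)$ for $p\ge1$.

**Fact 3** (Dümbgen and Rufibach, 2009, Section 2). The function $\widehat\psi$ is piecewise linear on $[Y_{(1)},Y_{(n)}]$ and equals $-\infty$ elsewhere. For every $x$, we have $\int_{-\infty}^x(\mathbb H_n-\widehat G)\ge0$, with equality at the knots, including the two endpoints. At every knot, $\mathbb H_n(x-)\le\widehat G(x)\le\mathbb H_n(x)$.

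**Fact 4** (Bobkov and Ledoux, 1997). If $Z$ has independent standard exponential coordinates and $F$ is locally Lipschitz, then $\operatorname{Var}F(Z)\le4E|\nabla F(Z)|^2$.

**Fact 5.** Let $p$ and $\pi$ be as in Appendix D. For measurable $F\ge0$ on $\mathbb R^m$,
$$E\int F(X-t)\pi(t)\,dt=EF(X),\qquad E\,\frac{\int F(X-t)\,dt}{\int p(X-t)\,dt}\le\int F.$$
If $\widetilde\pi$ is formed from a nonzero integrable $\widetilde g\ge0$ as in Appendix D, then
$$E\|\widetilde\pi-\pi\|_1^2\le64\,m\int(\sqrt{\widetilde g}-\sqrt g)^2.$$

*Proof.* The first two statements are Fubini's theorem in the coordinates $(x_1,x_2-x_1,\dots,x_m-x_1)$. For the last, normalizing a vector in a Hilbert space at most doubles its distance from a given unit vector. Apply this to $\sqrt{\widetilde g}$, and use the subadditivity of squared Hellinger distance over products. Apply it again on each line $\{X-t:t\in\mathbb R\}$, and use the second statement. Finally, $\|\widetilde\pi-\pi\|_1\le2\|\sqrt{\widetilde\pi}-\sqrt\pi\|_2$. ∎

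**Fact 6** (van Trees inequality; Gill and Levit, 1995). Let $\Pi$ be the product law on $[-a,a]^J$ obtained by rescaling, in each coordinate, the squared-cosine density on $[-1,1]$ that vanishes at the endpoints. Consider a regular model whose Fisher information has operator norm at most $\mathcal I$ on this cube. For every $C^1$ function $f$ and every estimator $\widehat f$,
$$\int E_\vartheta\{\widehat f-f(\vartheta)\}^2\,d\Pi(\vartheta)\ \ge\ \frac{|\int\nabla f\,d\Pi|^2}{\mathcal I+Ca^{-2}}.$$
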